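# Factor Graph Neural Networks of Size Independent of the Factor Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks are often justified by showing that they can execute a classical inference algorithm. Zhang et al. (2023) proved that a Factor Graph Neural Network (FGNN) can execute Max-Product belief propagation exactly. Their number of parameters is polynomial in the number $q$ of states, the rank $R$ of the factors and the order of the factors, and their construction also grows with the degree of the variables. We show that both the order and the degree can be removed. With sum aggregation, $k$ iterations are computed exactly by $k$ layers of $O(qR\min\{\alpha,Tk\})$ parameters each. Here $\alpha$ is the pseudoarboricity of the factor graph and $T$ is the number of distinct roles that variables play within a factor. We then prove that the dependence on $\min\{\alpha,k\}$ is optimal for $k$ layers. Finally, we determine the exact cost of handling all orders with one network. On $q$-state Potts models, a ReLU FGNN without identifiers needs states of dimension $(q-1)k$, however many layers it has, and this dimension suffices.

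## 1. Introduction

Neural networks for structured data benefit from architectures that reflect the structure. When the data are described by a probabilistic graphical model, the natural template is belief propagation. The FGNN of Zhang et al. (2023) follows this template for higher-order models. It keeps one vector at each variable and each factor, and updates the two kinds of vectors alternately.

The main theoretical result of that paper, the corollary closing its Section 4.4, is that an FGNN can reproduce Max-Product exactly. The number of parameters is polynomial in the number $q$ of states, the rank $R$ of the factors and the largest factor order $n$. The construction in its Appendix A.4 also contains a layer with $O(\Delta^2q^2)$ parameters, where $\Delta$ is the largest variable degree. Thus the network grows with the order, although factors of high order are the reason for using it, and no single network is shown to work on all graphs.

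The difficulty is that belief propagation stores its messages on edges, while an FGNN stores information only at nodes. Zhang et al. keep all the messages of a factor in the state of that factor. We use two alternatives. The first recomputes each message from the past beliefs of its two endpoints. The second distributes the messages evenly between variables and factors. Together they give

$$O\big(qR\min\{\alpha,\,Tk\}\big)$$

parameters per layer for $k$ iterations (Theorem 4). The pseudoarboricity $\alpha$ never exceeds $\min\{n,\Delta\}$, and $T=1$ when each factor is decomposed symmetrically in its variables. The same weights compute Sum-Product exactly when ReLU is replaced by softplus.

The harder question is whether these bounds can be lowered. We show that max aggregation, which Zhang et al. use in their proof, cannot avoid either $n$ or $\Delta$. We then show that $k$-layer networks need size $\Omega(\min\{\alpha,k\})$. A deeper network might still hope to process the past beliefs a few coordinates at a time. Theorem 8 rules this out. On Potts models, states of dimension $(q-1)k$ give exact beliefs at all orders. With one dimension fewer, every ReLU FGNN without identifiers makes errors that grow at least linearly with the order.

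## 2. Related work

Several neural architectures imitate belief propagation. Yoon et al. (2019) compared networks with states on messages and on nodes experimentally, and Kuck et al. (2020) learned corrections to explicit messages. Coppola (2026) implemented belief propagation in transformers, with a depth that grows logarithmically in the order. Approximate message passing (Donoho et al., 2009) replaces messages by node quantities, but relies on an approximation for large dense systems. Our simulations are exact on every finite graph.

The closest work on node and edge states is by Rohatgi et al. (2024). They showed that node protocols can simulate edge protocols when memory is unlimited, and observed that on trees the messages of belief propagation can be stored at nodes. Our two constructions are quantitative developments of these ideas, and the second uses the standard device of orientations with small outdegree (Chrobak and Eppstein, 1991). The lower bounds of Rohatgi et al. and of Loukas (2020) concern the product of depth and width at finite precision. In contrast, Theorem 8 bounds the width alone, over the reals.

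Another line of work studies exact computation by feedforward ReLU networks. Kolman et al. (2026), and concurrent work that they describe, obtained polynomial-size networks for the optimal value over integral polytopes with a polynomial-time optimization algorithm. This handles some factors of exponential rank, such as matching constraints, at a size polynomial in the order. We keep the rank and remove the order.

Our lower bounds borrow three techniques. Qi et al. (2017) observed that max pooling is determined by few of its inputs. Rosenbluth et al. (2023) separated aggregators by viewing the output of a network as a piecewise polynomial in the node degrees. The use of Ramsey's theorem to make a computation depend only on relative order is familiar from Naor and Stockmeyer (1995). Our Lemma 11 is also related to the result of Hertrich et al. (2021) that a maximum of many independent terms is not a linear combination of maxima of fewer terms. Our lemma must additionally allow arbitrary encodings of the inputs.

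## 3. Preliminaries

This section fixes the decomposition of the factors, the inference algorithm and the network.

### 3.1 Tensor decompositions

Each variable $i$ of a factor graph has states $0,\dots,q-1$ and a real unary log-potential $\theta_i$. As in Zhang et al. (2023), each factor $c$ has a log-potential

$$\theta_c(\mathbf x_c)=\max_{0\le z<R}\ \sum_{i\in c}\varphi_{ic}(x_i,z).\tag{1}$$

Every real-valued factor has this form for some finite $R$ (Kohli and Kumar, 2010). We assume $q,R\ge2$ and call $\varphi_{ic}\in\mathbb R^{q\times R}$ the *table* of the edge $(i,c)$.

A model has at most $T$ *roles* if no factor has more than $T$ distinct tables. Different factors may have unrelated tables.

The *pseudoarboricity* $\alpha$ is the least integer such that every edge can be assigned to one of its endpoints, its *owner*, with no node owning more than $\alpha$ edges. Clearly $\alpha\le\min\{n,\Delta\}$. By Hall's theorem, $\alpha$ is the largest ratio of edges to nodes in a subgraph, rounded up. So $\alpha\le2$ for planar factor graphs, whatever their orders and degrees.

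### 3.2 Loopy belief propagation

Log-messages matter only up to additive constants. We normalize all messages, beliefs and unary potentials to vanish at state $0$, and omit that coordinate. For a matrix $\varphi$, put

$$(S_\varphi v)(z)=\max_x[\varphi(x,z)+v(x)]-\max_x[\varphi(x,0)+v(x)].$$

Substitute (1) into the Max-Product update and maximize over each variable separately for fixed $z$. Starting from $m^0_{c\to i}=0$ and $b^0_i=\theta_i$, iteration $t$ becomes

$$
\begin{aligned}
u^t_{i\to c}&=S_{\varphi_{ic}}\big(b_i^{t-1}-m^{t-1}_{c\to i}\big), & B^t_c&=\sum_{i\in c}u^t_{i\to c},\\
m^t_{c\to i}&=S_{\varphi_{ic}^{\top}}\big(B_c^{t}-u^{t}_{i\to c}\big), & b^t_i&=\theta_i+\sum_{c\ni i}m^t_{c\to i}.
\end{aligned}\tag{2}
$$

This is the decomposed iteration of Zhang et al. We call $b_i^t$ and $B_c^t$ the *beliefs* of $i$ and $c$. Our parameter bounds also hold for unnormalized beliefs, by keeping coordinate $0$ and dropping the second term of $S_\varphi$.

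### 3.3 Factor Graph Neural Networks

An FGNN has variable states $f_i$, factor states $g_c$ and fixed edge features $e_{ci}$. A layer applies a Variable-to-Factor (VF) module and then a Factor-to-Variable (FV) module:

$$
\begin{aligned}
g_c&\leftarrow \mathcal U\Big(g_c,\ \operatorname*{AGG}_{i\in c}\ \mathcal Q(e_{ci})\,\mathcal M(g_c,f_i)\Big),\\
f_i&\leftarrow \mathcal U'\Big(f_i,\ \operatorname*{AGG}_{c\ni i}\ \mathcal Q'(e_{ci})\,\mathcal M'(g_c,f_i)\Big).
\end{aligned}
$$

The six maps are ReLU networks, and $\mathcal Q,\mathcal Q'$ output matrices. Each coordinate is aggregated by a sum or by a maximum. In our constructions $\mathcal U$ and $\mathcal U'$ are linear, so they amount to the residual connections and linear layers that Zhang et al. allow. In our lower bounds they need not be linear.

We allow skip connections and count nonzero weights and biases. Counting all entries of a dense multilayer perceptron changes our upper bounds only polynomially. An FGNN *computes $k$ iterations* if the first $q-1$ coordinates of every final state $f_i$ equal $b_i^k$.

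## 4. Proposed Method

In this section we give two simulations of (2) and combine them. All proofs are in the appendix. Both simulations use the following block.

**Lemma 1.** *The maps $(\varphi,v)\mapsto S_\varphi v$ and $(\varphi,v)\mapsto S_{\varphi^\top}v$ are computed by ReLU networks with $O(qR)$ nonzero weights, all equal to $\pm1$.*

### 4.1 Recomputing the messages

In (2), the rest of the graph affects an edge only through the beliefs of its endpoints. If both endpoints retain their past beliefs, then $\mathcal M$ can rerun the edge from the beginning, and no message has to be stored.

**Proposition 2.** *For all $q,R,T,k$, there is a $k$-layer FGNN with sum aggregation and $O(qRTk)$ parameters per layer that computes $k$ iterations on every model with at most $T$ roles. The input of a variable is $\theta_i$, that of a factor is the list of its distinct tables, and $e_{ci}$ is the one-hot index of $\varphi_{ic}$ in this list. Variable states have dimension at most $(q-1)k$. Factor states have at most $(R-1)k$ coordinates besides the tables.*

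*If $\mathcal M$ and $\mathcal M'$ may also read the table of their edge, then $O(qRk)$ parameters per layer suffice for all models.*

For example, the robust $P^n$ Potts factors used in image segmentation (Kohli et al., 2009) have $R=q+1$ and $T=1$ when pixels are weighted equally. One network with $O(q^2k)$ parameters per layer therefore serves for all segment sizes, overlaps and potential values.

### 4.2 Distributing the messages

When $k$ or $T$ is large, storing messages is cheaper. It is enough that the owner of an edge stores the last message it received along that edge.

**Proposition 3.** *For all $q,R,\alpha,k$, there is a $k$-layer FGNN with sum aggregation and $O(qR\alpha)$ parameters per layer that computes $k$ iterations on every model of pseudoarboricity at most $\alpha$. Each table is supplied in one of $\alpha$ input slots of its owner, and $e_{ci}$ identifies the owning side and the slot. All layers after the first share their parameters.*

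### 4.3 FGNN for Max-Product and Sum-Product

Taking the smaller of the two networks gives our main upper bound.

**Theorem 4.** *For arbitrary real potentials of the form (1), $k$ iterations of Max-Product are computed exactly by a $k$-layer FGNN with sum aggregation, weights in $\{0,\pm1\}$, and*

$$O\big(qR\min\{\alpha,\,Tk\}\big)$$

*parameters per layer. The network depends only on $q$, $R$, $k$ and a bound on $\alpha$ or on $T$.*

Since $\alpha\le n$, the bound is always $O(qRn)$, with no dependence on $\Delta$. Since $\alpha\le\Delta$, it is also always $O(qR\Delta)$, with no dependence on $n$.

The construction covers the other form of belief propagation as well.

**Corollary 5.** *Replace ReLU by the softplus function $\log(1+e^x)$ in the networks of Theorem 4, keeping all weights. They then compute exactly the normalized log-beliefs after $k$ Sum-Product iterations for the factors $\sum_z\prod_{i\in c}\exp\varphi_{ic}(x_i,z)$.*

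## 5. Lower Bounds

A *Potts model with $d$ states* has $q=R=d\ge2$ and tables $\varphi(x,z)=-J\,\mathbf 1[x\ne z]$, where $J>0$ is the *coupling* of the edge. Duplicating state $0$ embeds such a model into any $q,R\ge d$. The results below therefore apply with $d=\min\{q,R\}$.

The first two results concern a fixed graph with fixed tables, and networks that are correct for all unary potentials. They allow any fixed edge features and factor inputs, including identifiers. The input of variable $i$ may be any continuous function of $\theta_i$, and the six maps of a layer may be any continuous functions.

### 5.1 Max aggregation

The change of aggregator in Theorem 4 is necessary.

**Proposition 6.** *Suppose an FGNN uses only max aggregation and aggregates $W$ coordinates in total over all its modules. Consider binary Potts tables of coupling $3$ and any $k\ge1$. If the network computes $k$ iterations on a star of $\Delta$ pairwise factors, then $W\ge\Delta$. If it does so on a single factor of order $n$, then $W\ge n-1$.*

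### 5.2 Networks with one layer per iteration

A network with $k$ layers has no time to revisit earlier iterations. Its node states must therefore encode the edge messages, and we can count dimensions.

**Theorem 7.** *For $1\le h\le k$, there is a factor graph with $d$-state Potts tables, $T\le2$, $\alpha\le h$ and $n,\Delta\le h+1$, on which every $k$-layer FGNN computing $k$ iterations has a state of dimension at least $(d-1)h/5$.*

For $k\ge2$, the proof uses only states produced by layers $k-1$ and $k$. A coordinate with no incoming weight is constant and can be discarded, so one of these layers has at least $(d-1)h/5$ parameters. Take $h=\min\{\alpha,k\}$. For fixed $q$, $R$ and $T\ge2$, Theorem 4 is then optimal up to a constant factor among $k$-layer networks.

### 5.3 Networks of any depth

Let $\mathcal P_d$ be the class of all Potts models with $d$ states and all couplings equal to $3$. There is only one table, so we give all edges the same feature and all factors the same input. The input of each variable is a common function of its unary potential. Nodes and edges carry no identifiers.

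**Theorem 8.** *Let $d\ge2$, $k\ge1$ and $D=(d-1)k$.*

*(a) There is an FGNN with all states of dimension at most $D$ that computes $k$ iterations on all of $\mathcal P_d$.*

*(b) Consider any FGNN, with any number of layers, ReLU networks of any size with real weights, and any mixture of sum and max aggregation. Suppose that in every FV module, at least one of the two states read has dimension less than $D$. Then there are $\gamma>0$ and models in $\mathcal P_d$ with arbitrarily large order $n$ on which some output differs from $b_i^k$ by at least $\gamma n$.*

In particular, no layer of fixed width can compute $k$ iterations on $\mathcal P_d$ for every $k$, even if it is repeated a number of times that depends arbitrarily on $k$.

The proof of (b) has three parts. We first make Max-Product compute, on each edge of a dense graph, a maximum of $D$ differences between data held at the two endpoints. We then vary the multiplicities of the nodes to isolate the contribution of a single edge to the output of the network. Finally, a Ramsey argument shows that this contribution cannot involve $D$ independent comparisons at once.

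## 6. Conclusion

An FGNN can execute Max-Product and Sum-Product exactly without growing with the order of the factors or the degree of the variables. It can instead grow with the density of the graph, or with the numbers of roles and iterations. For Max-Product on Potts models of unrestricted order, each iteration costs exactly $q-1$ state coordinates.

Our bounds remain linear in the rank $R$, which can be exponential in the order for some factors. We do not know whether a bound like Theorem 8(b) holds for networks that receive identifiers.

## Appendix A. Proofs

### A.1 The simulations

**Proof of Lemma 1.** Each map uses $O(qR)$ additions, subtractions and binary maxima. These are implemented by

$$\max(a,b)=b+\mathrm{ReLU}(a-b),\qquad a=\mathrm{ReLU}(a)-\mathrm{ReLU}(-a).\tag{3}$$

∎

**Proof of Proposition 2.** Pad each list of tables to length $T$. We maintain the invariant that, before layer $t$,

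$$f_i=(b_i^0,\dots,b_i^{t-1}),\qquad g_c=(\text{tables of }c,\ B_c^1,\dots,B_c^{t-1}).$$

For each of the $T$ tables, $\mathcal M$ starts from $m^0=0$ and evaluates $u^1,m^1,\dots,m^{t-1},u^t$ by (2), using the stored beliefs. By Lemma 1 this takes $O(qRTt)$ weights.

The matrix $\mathcal Q(e_{ci})$ selects the result for the true table. It is a linear function of the one-hot vector $e_{ci}$, with $O(RT)$ weights. The sum over $i\in c$ is $B_c^t$, which $\mathcal U$ appends to $g_c$.

The FV module runs the same computation one step further and selects $m^t_{c\to i}$. Adding $b_i^0$ to the sum over $c$ gives $b_i^t$. The map $\mathcal U'$ appends it if $t<k$, and outputs it alone if $t=k$. This gives the stated dimensions.

If $\mathcal M$ and $\mathcal M'$ read the true table, they need only one run. ∎

**Proof of Proposition 3.** Every node stores its latest belief and $\alpha$ slots, and a variable also stores $\theta_i$. The slot of an owned edge holds its table and the last message received along it. Initially the stored messages and factor beliefs are zero, and $b_i=\theta_i$. The edge feature is a one-hot vector of length $2\alpha$.

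Consider a module that sends from $v$ to $v'$, and let $\mu$ be the latest message from $v'$ to $v$. By (2), the new message is obtained from the table and the belief of $v$ minus $\mu$, using one block from Lemma 1. In the first VF module $\mu=0$. In later modules there are two cases.

- If $v$ owns the edge, then $\mu$ is in its slot.
- If $v'$ owns the edge, its state has not changed since it sent $\mu$. One more block recovers $\mu$ from the belief and the slot of $v'$.

The network $\mathcal M$ computes a candidate message for each of the $2\alpha$ values of the edge feature. The matrix $\mathcal Q(e_{ci})$ copies the correct candidate into a block reserved for the total. If the receiver owns the edge, it also copies the candidate into a block reserved for that slot.

After summation, the total block holds the sum of the incoming messages, and each used slot block holds its one message. The linear map $\mathcal U$ overwrites the belief and the stored messages, adding $\theta_i$ at a variable. Each of the three maps has $O(qR\alpha)$ weights, and only the first VF module is exceptional. ∎

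All weights in these constructions lie in $\{0,\pm1\}$, so Theorem 4 follows.

**Proof of Corollary 5.** For the stated factors, Sum-Product in the log domain is (2) with each maximum in $S_\varphi$ replaced by log-sum-exp. Under softplus, the second identity in (3) remains true, and the right side of the first becomes $\log(e^a+e^b)$. The constructions use the activation in no other way. ∎

### A.2 Potts models with prescribed beliefs

Write $S_J$ for the operator of the Potts table with coupling $J$. Let $\bar v=\max_xv(x)$, where the maximum includes $v(0)=0$. Then

$$(S_Jv)(z)=\max\{v(z),\bar v-J\}-\max\{0,\bar v-J\}.\tag{4}$$

This gives three facts.

- **(P1)** If all entries of $v$, including $v(0)$, lie in an interval of length $J$, then $S_Jv=v$.
- **(P2)** If $v\le0$, then $S_Jv=\max\{v,-J\}$ coordinatewise.
- **(P3)** Always $\|S_Jv\|_\infty\le J$.

**Sources.** Let $a^1,\dots,a^k\in\mathbb R^{d-1}$ satisfy $\|a^t\|_\infty\le J/4$, and put $a^0=0$. A *source* with this *signal* is a path of variables $j_1,\dots,j_k$, joined by pairwise factors, with $\theta_{j_l}=a^l-a^{l-1}$. To attach it to a factor, add $j_1$ to that factor. To attach it to a variable, join $j_1$ to that variable by one more pairwise factor. All new edges have coupling $J$.

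By induction on $t$ and (P1), the message from $j_l$ towards the attachment point at iteration $t$ is $a^{\min\{k,\,l+t-1\}}-a^{l-1}$. So the source delivers $a^t$ at iteration $t\le k$, whatever the rest of the graph does. Changing $a^k$ changes only $\theta_{j_k}$.

**A single edge.** Let $D=(d-1)k$. Write $p,r\in[0,1]^D$ in blocks $p^t,r^t\in[0,1]^{d-1}$ for $1\le t\le k$, and put $p^{k+1}=0$. Their scalar coordinates are $p(s),r(s)$ for $1\le s\le D$. Define

$$\rho^t=\max_{l\le t}\,(p^l-r^l),\qquad F(p,r)=\max\Big\{0,\ \max_{1\le s\le D}\big(p(s)-r(s)\big)\Big\},$$

where the first maximum is coordinatewise. A scalar added to a block is added to all of its $d-1$ entries. For $\varepsilon\in\{0,1,-2\}$, define the target beliefs

$$
\begin{aligned}
\hat b^0&=p^2-p^1, & \hat b^{t}&=p^{t+2}-p^{t+1}-3\quad(1\le t<k),\\
\hat B^k&=3\varepsilon-r^k, & \hat B^t&=r^{t+1}-r^t-3\quad(1\le t<k).
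\end{aligned}
$$

**Lemma 9.** *Run the message updates of (2) on an edge of coupling $3$, using the target beliefs. Then only $m^k$ depends on $\varepsilon$, and*

$$m^k=\rho^k\ \ (\varepsilon=0),\qquad m^k=\rho^k+3-F(p,r)\ \ (\varepsilon=1),\qquad m^k=-3\ \ (\varepsilon=-2).$$

*Proof.* We show by induction that

$$\hat b^{t-1}-m^{t-1}=p^{t+1}-\rho^t-r^t\qquad(1\le t\le k).\tag{5}$$

This holds for $t=1$ because $\rho^1=p^1-r^1$. Assume it for $t$. Since $0\le p^t\le\rho^t+r^t\le2$, the right side has entries in $[-2,1]$. By (P1) it equals $u^t$.

If $t<k$, then

$$\hat B^t-u^t=\rho^t-(p^{t+1}-r^{t+1})-3\le0.$$

So (P2) gives $m^t=\rho^{t+1}-(p^{t+1}-r^{t+1})-3$. Subtracting this from $\hat b^t$ proves (5) for $t+1$.

At the last step, $\hat B^k-u^k=\rho^k+3\varepsilon$, and $\rho^k$ has entries in $[-1,1]$. The three formulas follow from (P1), (4) and (P2), respectively. ∎

Write $u^t(p,r)$ and $m^t(p,r)$ for the messages of Lemma 9 with $\varepsilon=0$, and put $\hat b^k=0$.

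**Lemma 10.** *Take a complete bipartite graph with coupling $3$ between variable hubs $i$, labelled $p_i$, and factor hubs $c$, labelled $(r_c,\varepsilon_c)$. Set $\theta_i=\hat b^0(p_i)$. Attach sources whose signals at each iteration $t\le k$ sum to*

$$\big[\hat b^t(p_i)-\hat b^0(p_i)\big]-\sum_c m^t(p_i,r_c)\ \text{ at } i,\qquad \big[\hat B^t(r_c,\varepsilon_c)\big]-\sum_i u^t(p_i,r_c)\ \text{ at } c.\tag{6}$$

*Then*

$$b_i^k=\sum_{c:\,\varepsilon_c=1}\big(3-F(p_i,r_c)\big)\mathbf 1-\sum_{c:\,\varepsilon_c=-2}\big(3+\rho^k(p_i,r_c)\big).$$

*Proof.* Use induction over the half-iterations. While the hubs have their target beliefs, the messages between them are those of Lemma 9. The sums in (6) cancel these messages, and the bracketed terms produce the next target beliefs. This continues through $B_c^k$. In $b_i^k$, each factor hub then contributes its last message minus the value of that message for $\varepsilon=0$. ∎

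### A.3 Proofs of Proposition 6 and Theorem 7

**Proof of Proposition 6.** Let $0$ be the central variable of the star, or any variable of the single factor. On the open set $\sum_j|\theta_j|<3$, (P1) gives $b_0^k=\sum_j\theta_j$.

Call variable $0$ the centre in the first case, and call the factor the centre in the second. For each coordinate aggregated at the centre, choose a neighbour. The set of inputs on which these choices attain all the maxima is closed. There are finitely many choices, so one of them is valid on a nonempty open subset of our open set.

On that subset the centre reads at most $W$ of its branches. The output at variable $0$ therefore depends only on $\theta_0$ and at most $W$ other unary potentials. It must depend on all of them, and there are $\Delta$ others in the first case and $n-1$ in the second. ∎

**Proof of Theorem 7.** Apply Lemma 10 with $h$ hubs on each side, numbered $1,\dots,h$. Let $r_c^t$ be the zero vector if $t=c$, and the all-ones vector otherwise. Let $p_i^t$ range over $(0,1)^{d-1}$ for $t\le h$, and set it to zero for $t>h$. Then $\rho^k(p_i,r_c)=p_i^c$.

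The quantities in (6) are bounded by $7+3h$, so one source of coupling $28+12h$ per hub suffices. The graph and its tables are now fixed, with $T\le2$ and $n,\Delta\le h+1$. Let the variable hubs own the edges between hubs, and let every other edge be owned by its endpoint farther from the hubs. This shows $\alpha\le h$.

In the *base run*, all $\varepsilon_c$ are zero. In *run $c$*, we change $\varepsilon_c$ to $-2$, and the correct output at hub $i$ becomes $-3-p_i^c$. The two inputs differ only at the far end of the source of $c$, at distance $2k-1$ from $c$. A layer moves information along at most two edges. After $k-1$ layers, the two runs therefore agree outside that source.

Let $\Psi(p)$ list the following $5h$ states:

- the $2h$ hubs, after $k-1$ layers of the base run;
- the $h$ source variables adjacent to factor hubs, after $k-1$ layers of the base run;
- the $h$ source factors adjacent to variable hubs, after $k$ layers of the base run;
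- for each $c$, the source variable adjacent to $c$, after $k-1$ layers of run $c$.

The states in the third group are the same in every run $c$, since they are computed from states outside the source of $c$. The other groups determine all factor hubs after layer $k$ of run $c$. Hence $\Psi(p)$ determines the outputs at all variable hubs in every run $c$, and so determines $p$.

If all states have dimension at most $w$, then $\Psi$ is a continuous injection from an open subset of $\mathbb R^{(d-1)h^2}$ into $\mathbb R^{5hw}$. Invariance of domain gives $5hw\ge(d-1)h^2$. ∎

### A.4 A Ramsey lemma

We use the product Ramsey theorem (Graham et al., 1990, Section 5.1) in the following form. For all positive integers $D,h,\chi$, there is $H$ with this property. Let $P_1,\dots,P_D$ be sets of size $H$, and colour with $\chi$ colours the tuples consisting of one two-element subset of each $P_s$. Then there are $h$-element subsets $P'_s\subseteq P_s$ within which all such tuples have the same colour.

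From now on, let

$$P_s=\{H^{-s},\,2H^{-s},\,\dots,\,H\cdot H^{-s}\},\qquad P=P_1\times\dots\times P_D\subset[0,1]^D.$$

We regard functions on $P\times P$ as matrices.

**Lemma 11.** *For all $C,D\ge1$, there is $H$ such that $F$ has no representation*

$$F(p,r)=\sum_{j=1}^C A_{j,\pi_j(p,r)}(p,r)\qquad(p,r\in P)$$

*with all of the following properties.*

1. *Every matrix $A_{j,\pi}$ has rank at most $2$.*
2. *The index $\pi_j(p,r)$ is the vector of signs, in $\{-,0,+\}$, of a list of at most $C$ functions $\lambda_{jl}(p)+\mu_{jl}(r)$.*
3. *For each $j$, the functions $\lambda_{jl}$ or the functions $\mu_{jl}$ span a space of dimension less than $D$ modulo constants.*

*Proof.* Suppose such a representation exists. If $p(s)\ne r(s)$ for all $s$, define the *type* of $(p,r)$ to be $\sigma\in\{0,1\}^D$ with $\sigma_s=\mathbf 1[p(s)>r(s)]$.

Put $F_0=0$. For $\sigma\ne0$, put $F_\sigma(p,r)=p(s)-r(s)$, where $s$ is the first index with $\sigma_s=1$. A positive difference in coordinate $s$ exceeds every difference in later coordinates. Hence $F=F_\sigma$ on pairs of type $\sigma$.

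Colour $(p,r)$ by two pieces of data: the sign vectors $\pi_j(p,r)$, and the set of all $(\tau_1,\dots,\tau_C,\sigma)$ for which $\sum_jA_{j,\tau_j}-F_\sigma$ vanishes at $(p,r)$. The number of colours is bounded in terms of $C$ and $D$.

A tuple of two-element subsets yields one pair of each type, and we colour the tuple by the list of these $2^D$ colours. For large $H$, the product Ramsey theorem gives subsets $P'_s$ of size $4C+6$ on which the colour of a pair with a type depends only on that type. We work within these subsets, name the elements of each $1,2,\dots$ in increasing order, and write $\pi_j(\sigma)$.

*Step 1: each $\pi_j(\sigma)$ is independent of some coordinate of $\sigma$.* Say that a function $\lambda$ *follows* $s$ if $\lambda(p)>\lambda(p')$ for all $p,p'\in\{2,4\}^D$ with $p(s)=4$ and $p'(s)=2$.

Suppose that the sign of $\lambda_{jl}+\mu_{jl}$ differs between types $\sigma$ and $\sigma'$ that differ only at $s$, with $\sigma_s=1$. Set $r(s)=3$. For $s'\ne s$, set $r(s')=1$ if $\sigma_{s'}=1$, and $r(s')=5$ otherwise. For all $p,p'$ as above, $(p,r)$ has type $\sigma$ and $(p',r)$ has type $\sigma'$. Hence $\lambda_{jl}$ or its negative follows $s$. Exchanging the two arguments shows the same for $\mu_{jl}$.

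If $\pi_j$ depended on every coordinate, the span of the $\lambda_{jl}$ would contain functions $\lambda_1,\dots,\lambda_D$ with $\lambda_s$ following $s$. Given a nonzero $\kappa\in\mathbb R^D$, choose $(p(s),p'(s))=(4,2)$ if $\kappa_s\ge0$, and $(2,4)$ otherwise. Then

$$\sum_s\kappa_s\big(\lambda_s(p)-\lambda_s(p')\big)>0.$$

So these $D$ functions are linearly independent modulo constants. The same argument applies to the $\mu_{jl}$, contradicting property 3.

*Step 2: the matrix $G_\sigma=\sum_jA_{j,\pi_j(\sigma)}-F_\sigma$ vanishes on pairs of every type.* It has rank at most $2C+2$ and vanishes on pairs of type $\sigma$. By the colouring, on each type it vanishes either everywhere or nowhere.

If the claim fails, there are two types that differ in one coordinate $s$, with $G_\sigma$ zero on one and nowhere zero on the other. Fix the other coordinates of $p$ and $r$ in accordance with these types. Let one of $p(s),r(s)$ range over the even elements and the other over the odd elements. Assign the even elements to whichever is larger in the nonzero type. This gives a triangular submatrix of size $2C+3$ with nonzero diagonal, contradicting the rank bound.

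*Step 3: an alternating sum.* Fix any pair $(p,r)$ that has a type. By Step 2,

$$\sum_\sigma(-1)^{|\sigma|}G_\sigma(p,r)=0.$$

By Step 1, the terms $A_{j,\pi_j(\sigma)}$ cancel for each $j$. The terms $F_\sigma$ cancel in pairs on flipping $\sigma_D$, unless $\sigma_1=\dots=\sigma_{D-1}=0$. What remains is $p(D)-r(D)\ne0$, a contradiction. ∎

### A.5 Proof of Theorem 8

Part (a) is Proposition 2 with $T=1$ and the fixed table moved from the factor states into the biases.

For part (b), fix the network. Let it have $L$ layers, and let $w$ bound the dimensions of all its states and aggregates. We will obtain a constant $C$ that depends only on the network, and take $H$ from Lemma 11 for this $C$.

**The models.** Let $N$ and $y=(y_r)_{r\in P}$ be integers with $1\le y_r<N$. For each $p\in P$, take $N$ variable hubs labelled $p$. For each $r\in P$, take $y_r$ factor hubs labelled $(r,1)$ and $N-y_r$ labelled $(r,0)$.

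We realize (6) with sources of coupling $3$, whose signals may have norm up to $3/4$. Each hub gets two kinds of sources.

- Ten sources each carry one tenth of the bracketed term in (6). That term has norm at most $5$.
- Another $4N|P|$ sources each carry $-\frac1{4|P|}\sum_{r\in P}m^t(p,r)$ at a hub labelled $p$, or $-\frac1{4|P|}\sum_{p\in P}u^t(p,r)$ at a hub labelled $(r,\varepsilon)$. These signals are admissible by (P3).

No signal depends on $N$ or $y$. The model lies in $\mathcal P_d$ and has largest order $5N|P|+10$. By Lemma 10, every coordinate of the correct output at a hub labelled $p$ equals

$$\sum_{r\in P}y_r\big(3-F(p,r)\big).\tag{7}$$

Group the nodes into *classes*. Hubs are grouped by label. Source nodes are grouped by the label of their hub, the kind of source and their position in it.

Nodes in a class $v$ have the same input and the same number $\omega_{vv'}$ of neighbours in each class $v'$, so they always have the same state. For adjacent classes, $\omega_{vv'}$ is one of

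$$N,\qquad N-y_r,\qquad y_r,\qquad 4N|P|,\qquad 10,\qquad 1.$$

Regard these as polynomials in $(N,y)$. We use two properties.

- **(M1)** For each $v$, at most two of the $\omega_{vv'}$ are nonzero at $(N,y)=0$.
- **(M2)** The variable $y_r$ occurs only when $v$ is a class of variable hubs and $v'$ is $(r,0)$ or $(r,1)$.

**Fixing the linear pieces.** All edge features are equal, so $\mathcal Q\mathcal M$ is a single piecewise affine map of $(g,f)$ in each module. Fix finitely many affine forms such that this map is affine on every set where their signs are constant. For each sign vector, fix a corresponding affine map, taking zero if the set is empty. Do the same for $\mathcal U$. These choices depend only on the network.

A *pattern* specifies, in each module, a sign vector for every pair of adjacent classes, a sign vector for the update of every class, and an adjacent class for every max-aggregated coordinate of every class. For fixed $H$ there are finitely many patterns. Running the network on one of our models *realizes* a pattern, with ties among maximizers broken arbitrarily.

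Given a pattern, replace all piecewise affine maps and maxima by the specified choices, and compute sums using the polynomials $\omega_{vv'}$. The states of this *frozen* network are polynomials in $(N,y)$. They equal the true states at every point that realizes the pattern. For $p\in P$, the *error polynomial* is the first frozen output coordinate of class $p$ minus (7).

**Every realized pattern has a nonconstant error polynomial.** Suppose instead that all error polynomials of a pattern realized at $(N^*,y^*)$ are constant. Let $\partial_r$ denote the derivative with respect to $y_r$ at $(N,y)=0$. Then $\partial_r$ of the first frozen output coordinate of class $p$ equals $3-F(p,r)$.

Call a function of $r$ *basic* if it is obtained as follows. Fix an FV module, a coordinate, $\varepsilon\in\{0,1\}$ and $p'\in P$. Map $r$ to the constant term of that coordinate of the frozen edge output between the classes $p'$ and $(r,\varepsilon)$.

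We claim that after $\ell$ modules, for every state coordinate $\xi$ of every class, $r\mapsto\partial_r\xi$ is a linear combination of at most $C_\ell$ basic functions, where $C_\ell$ does not depend on $H$.

The inputs are constant in $(N,y)$, so $C_0=0$. In the next module, a coordinate $E_{vv'}$ of a frozen edge output is affine in two states. Its derivative therefore needs at most $2wC_\ell$ basic functions. A frozen maximum is one such coordinate. For a summed coordinate,

$$\partial_r\sum_{v'}\omega_{vv'}E_{vv'}=\sum_{v'}(\partial_r\omega_{vv'})\,E_{vv'}(0)+\sum_{v'}\omega_{vv'}(0)\,\partial_rE_{vv'}.$$

By (M2), the first sum is zero or a difference of two basic functions. By (M1), the second has at most two nonzero terms. The frozen update is affine, so $C_{\ell+1}=wC_\ell+w(2+4wC_\ell)$ proves the claim.

Thus, for each $p$, the function $r\mapsto3-F(p,r)$ is a combination of at most $C_{2L}$ basic functions. There are at most $2wL$ choices of FV module, coordinate and $\varepsilon$. Reserve $C_{2L}$ summands for each choice, using zero coefficients where necessary. We obtain

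$$3-F(p,r)=\sum_j\kappa_j(p)\,\Lambda_{j,\pi_j(p,r)}\big(g_j^0(r),f_j^0(p)\big),\tag{8}$$

with at most $2wLC_{2L}$ summands. Summand $j$ has a fixed module, coordinate and $\varepsilon_j$, and refers to the edge between some class $p'_j(p)$ and the class $(r,\varepsilon_j)$. The remaining notation is as follows.

- The vectors $f_j^0(p)$ and $g_j^0(r)$ are the constant terms of the frozen states read on that edge.
- The index $\pi_j(p,r)$ is the sign vector of the affine forms of the module, evaluated at the true states $f_j^*(p)$ and $g_j^*(r)$ of the run at $(N^*,y^*)$.
- The function $\Lambda_{j,\pi}$ is the chosen coordinate of the affine map belonging to $\pi$.

For fixed $j$ and $\pi$, the summand is $\kappa_j(p)$ times the sum of a function of $p$ and a function of $r$. It therefore has rank at most $2$. Each affine form evaluates to $\lambda(p)+\mu(r)$, with $\lambda$ linear in $f_j^*(p)$ and $\mu$ affine in $g_j^*(r)$. By hypothesis, one of these two states has dimension less than $D$.

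Solve (8) for $F$, treating the constant $3$ as one more summand. This is a representation as in Lemma 11, with $C$ depending only on the network. It contradicts the choice of $H$.

**The size of the error.** Let $x=(N,y)$ range over the integer points with $K<N\le2K$ and $1\le y_r\le K$. Let $e$ be a nonconstant polynomial with top-degree homogeneous part $e_{\mathrm{top}}$. For fixed $\eta>0$ and large $K$, the inequality $|e(x)|\le\eta K$ implies $|e_{\mathrm{top}}(x/K)|\le2\eta$.

As $K\to\infty$, the proportion of points with $|e(x)|\le\eta K$ therefore has limit superior at most the volume of the compact set

$$\big\{\xi\in[1,2]\times[0,1]^{P}:\ |e_{\mathrm{top}}(\xi)|\le2\eta\big\}.$$

This volume tends to zero with $\eta$, because the zero set of a nonzero polynomial has measure zero.

Over all patterns there are finitely many nonconstant error polynomials. Choose $\eta$ so that their volumes sum to less than one. For every large $K$, there is then a point at which all of them exceed $\eta K$ in absolute value.

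The pattern realized at that point has a nonconstant error polynomial, and its value there is a true error of the network. The order of the model lies between $5K|P|$ and $20K|P|$. Part (b) follows with $\gamma=\eta/(20|P|)$. ∎

## References

M. Chrobak and D. Eppstein. Planar orientations with low out-degree and compaction of adjacency matrices. *Theoretical Computer Science*, 86, 1991.

G. Coppola. Transformers are Bayesian networks. arXiv:2603.17063, 2026.

D. L. Donoho, A. Maleki, and A. Montanari. Message-passing algorithms for compressed sensing. *PNAS*, 106, 2009.

R. L. Graham, B. L. Rothschild, and J. H. Spencer. *Ramsey Theory*. Wiley, second edition, 1990.

C. Hertrich, A. Basu, M. Di Summa, and M. Skutella. Towards lower bounds on the depth of ReLU neural networks. In *NeurIPS*, 2021.

P. Kohli and M. P. Kumar. Energy minimization for linear envelope MRFs. In *CVPR*, 2010.

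P. Kohli, L. Ladický, and P. H. S. Torr. Robust higher order potentials for enforcing label consistency. *International Journal of Computer Vision*, 82, 2009.

P. Kolman, M. Koreček, and H. R. Tiwary. Virtual extended formulations from efficient optimization. arXiv:2612.21167, 2026.

J. Kuck, S. Chakraborty, H. Tang, R. Luo, J. Song, A. Sabharwal, and S. Ermon. Belief propagation neural networks. In *NeurIPS*, 2020.

A. Loukas. What graph neural networks cannot learn: depth vs width. In *ICLR*, 2020.

M. Naor and L. Stockmeyer. What can be computed locally? *SIAM Journal on Computing*, 24, 1995.

C. R. Qi, H. Su, K. Mo, and L. J. Guibas. PointNet: Deep learning on point sets for 3D classification and segmentation. In *CVPR*, 2017.

D. Rohatgi, T. Marwah, Z. C. Lipton, J. Lu, A. Moitra, and A. Risteski. Towards characterizing the value of edge embeddings in graph neural networks. arXiv:2410.09867, 2024.

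E. Rosenbluth, J. Toenshoff, and M. Grohe. Some might say all you need is sum. In *IJCAI*, 2023.

K. Yoon, R. Liao, Y. Xiong, L. Zhang, E. Fetaya, R. Urtasun, R. Zemel, and X. Pitkow. Inference in probabilistic graphical models by graph neural networks. In *Asilomar Conference on Signals, Systems, and Computers*, 2019.

Z. Zhang, M. H. Dupty, F. Wu, J. Q. Shi, and W. S. Lee. Factor graph neural networks. *Journal of Machine Learning Research*, 24, 2023. arXiv:2308.00887.
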